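# A short proof of the Dini derivative test for isolated minimizers in set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem $\min_C F(x)$, $x\in X_0$, is considered for a locally $C$-Lipschitz set-valued function $F$ with values in $\mathbb R^m$ and a closed convex cone $C\ne\mathbb R^m$. Crespi, Ginchev and Rocca stated a first-order test, in terms of Dini derivatives, for a pair $(x^0,y^0)$ to be an isolated minimizer, where $X_0$ is locally convex at $x^0$ and $y^0$ is properly efficient in $F(x^0)$. We prove the test by three applications of the triangle inequality for the distance to $-C$, assuming that $C$ is pointed and that the unit feasible directions form a compact set. Their working paper states neither assumption. We show that, unless $x^0$ is isolated in $X_0$, the statement is false whenever either one fails. The same proof covers non-pointed cones if $F$ is replaced by $F+(C\cap -C)$ in the test.

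*Key words:* Set-valued optimization, Isolated minimizers, Dini derivatives, Half-norms.

*Math. Subject Classification:* 90C29, 90C46, 49J53.

## 1 Introduction

This paper concerns the problem

$$\min{}_C F(x),\qquad x\in X_0. \tag{1}$$

Throughout, $X_0$ is a subset of a real normed space $X$ with unit sphere $S_X$, the space $Y=\mathbb R^m$ is Euclidean, $C\ne Y$ is a closed convex cone, and $F:X_0\rightsquigarrow Y$ has nonempty values. We fix $x^0\in X_0$ and $y^0\in F(x^0)$, and put

$$K=\{u\in X\mid x^0+tu\in X_0\text{ for all sufficiently small }t>0\},\qquad N=C\cap(-C).$$

Thus $K$ is the cone of feasible directions, and $N$ is the largest linear subspace of $C$. The cone $C$ is *pointed* if $N=\{0\}$. The set $X_0$ is *locally convex at* $x^0$ if its intersection with some closed ball centred at $x^0$ is convex. In that case $x-x^0\in K$ for all $x\in X_0$ near $x^0$.

The main result of Crespi, Ginchev and Rocca [3, Theorem 3.2] is the following assertion, whose terms are explained in Section 2.

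**Statement (S).** *Let $X_0$ be locally convex at $x^0$, let $K$ be closed, let $F$ be locally $C$-Lipschitz, and let $y^0\in p\text{-Min}_CF(x^0)$. If*

$$F'(x^0,y^0;u)\cap(-C)=\emptyset\qquad\text{for all }u\in K\setminus\{0\}, \tag{2}$$

*then $(x^0,y^0)$ is an isolated minimizer of (1).*

In [3] this is asserted for every Banach space $X$ and every closed convex cone $C\neq Y$. **In that generality (S) is false**, already for $X=\mathbb R$ and $Y=\mathbb R^2$. We give a short proof of it for every choice of $X_0$, $x^0$ and $C$ for which it is true.

Section 2 expresses the hypotheses through the distance to $-C$. Section 3 proves (S) when $C$ is pointed and $K\cap S_X$ is compact, the latter being automatic if $\dim X<\infty$. The same argument gives a corrected test for non-pointed cones. Section 4 shows that neither restriction can be relaxed when $K\ne\{0\}$. Section 5 compares the proofs.

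Isolated minimizers of scalar functions were studied by Auslender [2], and those of locally Lipschitz vector functions by Ginchev, Guerraggio and Rocca [6]. The set-valued notion used here comes from [3], whose journal version is [4]. Flores-Bazán and Jiménez [5] treat the related notion of strict efficiency. Our tool is the distance to the negative cone, which is the canonical half-norm of Arendt, Chernoff and Kato [1]. The fact that its symmetrization is a norm for pointed cones also belongs to that theory.

## 2 Concepts of optimality

The definitions follow [3]. The oriented distance of Hiriart-Urruty [7] is $D(y,M)=d(y,M)-d(y,Y\setminus M)$.

- We write $y^0\in p\text{-Min}_CF(x^0)$ if $F(x^0)\cap(y^0-C(a))=\{y^0\}$ for some $a\in(0,1)$, where $C(a)=\{y\mid D(y,C)\le a\|y\|\}$.
- The pair $(x^0,y^0)$ is an *isolated minimizer* (*i-minimizer*) if $y^0\in p\text{-Min}_CF(x^0)$ and, for some $A>0$, we have $D(y-y^0,-C)\ge A\|x-x^0\|$ for all $x\in X_0$ near $x^0$ and all $y\in F(x)$.
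- The function $F$ is *locally $C$-Lipschitz at* $x^0$ if, for some $L>0$ and all $x,x'\in X_0$ near $x^0$,
$$F(x)\subset F(x')+C+L\|x-x'\|\,\overline B_Y,$$
where $\overline B_Y$ is the closed unit ball. Omitting $C$ gives the ordinary Lipschitz property.
- For $u\in K$, the *Dini derivative* $F'(x^0,y^0;u)$ is the set of all limits $\lim_k (z^k-y^0)/t_k$ with $t_k\to0^+$ and $z^k\in F(x^0+t_ku)$.

Put

$$\rho(y)=d(y,-C)=\max\{D(y,-C),0\}.$$

Since $-C$ is a closed convex cone, $\rho$ is continuous, positively homogeneous and subadditive. It satisfies $\rho(y)\le\|y\|$, vanishes exactly on $-C$, and is unchanged by adding elements of $N$ to its argument. Consequently $\rho(y)+\rho(-y)$ is a seminorm with kernel $N$, and so a norm on $N^\perp$.

In terms of $\rho$, the definitions give the following.

**(L)** If $F$ is locally $C$-Lipschitz at $x^0$, then for $x,x'\in X_0$ near $x^0$ and $y\in F(x)$ there is $y'\in F(x')$ with $\rho(y'-y)\le L\|x-x'\|$. Indeed, $y=y'+c+b$ with $c\in C$ and $\|b\|\le L\|x-x'\|$.

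**(P)** If $y^0\in p\text{-Min}_CF(x^0)$, then $a\|w-y^0\|\le\rho(w-y^0)$ for all $w\in F(x^0)$. Indeed, for $w\ne y^0$ we have $D(w-y^0,-C)=D(y^0-w,C)>a\|w-y^0\|$.

**(I)** If $y^0\in p\text{-Min}_CF(x^0)$, then $(x^0,y^0)$ is an i-minimizer exactly when, for some $A>0$,
$$\rho(y-y^0)\ge A\|x-x^0\|\qquad\text{for all }x\in X_0\setminus\{x^0\}\text{ near }x^0\text{ and all }y\in F(x).$$
Indeed, $D(\cdot,-C)$ and $\rho$ agree wherever either is positive. The inequality required at $x=x^0$ follows from (P) and from $D(0,-C)=0$, which holds because $C\neq Y$.

## 3 First-order conditions for i-minimizers

We write $F+N$ for the function $x\rightsquigarrow F(x)+N$. When $C$ is pointed, this is $F$ itself.

**Theorem 3.1 (Sufficient Conditions, i-minimizers)** *Let $X_0$ be locally convex at $x^0$ with $K\cap S_X$ compact. Let $F$ be locally $C$-Lipschitz at $x^0$, and let $y^0\in p\text{-Min}_CF(x^0)$. If*

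$$(F+N)'(x^0,y^0;u)\cap(-C)=\emptyset\qquad\text{for all }u\in K\setminus\{0\}, \tag{3}$$

*then $(x^0,y^0)$ is an i-minimizer of (1). In particular, (S) holds when $C$ is pointed and $K\cap S_X$ is compact.*

**Proof** Translate so that $x^0=0$ and $y^0=0$, and suppose that the conclusion fails. By (I) there are $x^k\in X_0$ and $y^k\in F(x^k)$ with $0<t_k:=\|x^k\|\to0$ and $\rho(y^k)=o(t_k)$. For large $k$ we have $x^k/t_k\in K\cap S_X$, so we may assume that $x^k/t_k\to u\in K\cap S_X$. As $u$ is feasible, $t_ku\in X_0$ for large $k$.

Apply (L) from $x^k$ to $t_ku$, and then from $t_ku$ to $0$. This gives $z^k\in F(t_ku)$ and $w^k\in F(0)$ with

$$\rho(z^k-y^k)\le L\|x^k-t_ku\|=o(t_k),\qquad \rho(w^k-z^k)\le Lt_k.$$

The triangle inequality for $\rho$ and (P) give in turn

$$
\begin{aligned}
\rho(z^k)&\le\rho(z^k-y^k)+\rho(y^k)=o(t_k),\\
a\|w^k\|\le\rho(w^k)&\le\rho(w^k-z^k)+\rho(z^k)=O(t_k),\\
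\rho(-z^k)&\le\rho(w^k-z^k)+\|w^k\|=O(t_k).
\end{aligned}
\tag{4}
$$

Let $v^k$ be the orthogonal projection of $z^k/t_k$ onto $N^\perp$ (so $v^k=z^k/t_k$ if $C$ is pointed). By (4), $\rho(v^k)\to0$, and $(v^k)$ is bounded in the norm $\rho(\cdot)+\rho(-\,\cdot)$ of the finite-dimensional space $N^\perp$. Hence a subsequence converges to some $v$ with $\rho(v)=0$, that is, $v\in-C$. Since $t_kv^k\in F(t_ku)+N$, also $v\in(F+N)'(0,0;u)$. This contradicts (3). $\square$

**Remark 3.1** If $F$ is locally Lipschitz in the ordinary sense, then (2) can replace (3) for every closed convex cone $C\neq Y$. In that case $w^k$ can be chosen with $\|w^k-z^k\|\le Lt_k$. The second line of (4) then gives $\|z^k\|=O(t_k)$, and we take $v^k=z^k/t_k$.

The converse extends [3, Theorem 3.3] and uses the same argument. It shows that, under the hypotheses of Theorem 3.1, condition (3) characterizes i-minimizers.

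**Theorem 3.2 (Necessary Conditions, i-minimizers)** *Every i-minimizer $(x^0,y^0)$ of (1) satisfies (3), and hence (2).*

**Proof** Let $u\in K\setminus\{0\}$ and $v=\lim_k(z^k+n^k-y^0)/t_k$, where $t_k\to0^+$, $z^k\in F(x^0+t_ku)$ and $n^k\in N$. By (I),

$$\rho(v)=\lim_k\rho(z^k-y^0)/t_k\ge A\|u\|>0,$$

so $v\notin-C$. Condition (2) follows because $F(x)\subset F(x)+N$. $\square$

## 4 The range of validity of the test

We begin with a counterexample to (S) in the plane. Its cone is that of [3, Example 3.1].

**Example 4.1** *Let $X=X_0=\mathbb R$, $C=\mathbb R_+\times\mathbb R$, $x^0=0$, $y^0=(0,0)$ and*

$$F(x)=\{(|x|,0),\ (-|x|,\sqrt{|x|})\}.$$

*All hypotheses of (S) hold, but $(x^0,y^0)$ is not an i-minimizer.*

The first coordinates of both branches are 1-Lipschitz and $\{0\}\times\mathbb R\subset C$, so $F$ is $C$-Lipschitz. Since $F(0)=\{y^0\}$, we have $y^0\in p\text{-Min}_CF(0)$. For $u\ne0$ the difference quotients of the second branch tend to infinity. Hence $F'(x^0,y^0;u)=\{(|u|,0)\}$, and (2) holds. Yet $(-|x|,\sqrt{|x|})\in-\operatorname{int}C$ for every $x\neq0$, so the pair is not even weakly efficient.

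If $K=\{0\}$, then (3) is vacuous and Theorem 3.1 gives (S) for every $C$. The next theorem settles all other cases.

**Theorem 4.1** *Fix $X_0$, $x^0$ and $C$, with $X_0$ locally convex at $x^0$, and with $K$ closed and different from $\{0\}$. Then (S) holds for all $F$ and $y^0$ if and only if $C$ is pointed and $K\cap S_X$ is compact.*

**Proof** Sufficiency is Theorem 3.1. For necessity, take $x^0=0$. We construct single-valued counterexamples $f$ with $y^0=f(0)=0$, for which $y^0\in p\text{-Min}_C\{f(0)\}$ is automatic.

Suppose that $C$ is not pointed. Take $e\in N\setminus\{0\}$ and $f(x)=\sqrt{\|x\|}\,e$. All differences of values of $f$ lie in $C$, so $f$ is $C$-Lipschitz. For $u\in K\setminus\{0\}$ we have $\|f(tu)\|/t\to\infty$ as $t\to0^+$, so the Dini derivative is empty and (2) holds. But $\rho(f(tu))=0$ for all small $t>0$, so the inequality in (I) fails.

Suppose that $K\cap S_X$ is not compact. Being closed, it contains a sequence $(u^n)_{n\ge1}$ with no cluster point in $X$. Take $e\notin-C$ and put

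$$g(x)=\inf_{n\ge1}\Big(\big\|x-\|x\|u^n\big\|+\frac{\|x\|}{n}\Big),\qquad f(x)=g(x)\,e.$$

The function $g$ is nonnegative, positively homogeneous and 3-Lipschitz, so $f$ is Lipschitz. If $g(u)=0$ for some $u\in S_X$, then $u$ is a cluster point of $(u^n)$. Thus $g(u)>0$ for all $u\ne0$. The Dini derivative in a direction $u\in K\setminus\{0\}$ is $\{g(u)e\}$, which misses $-C$, so (2) holds. But for each $n$ and all small $t>0$ we have $tu^n\in X_0$ and $\rho(f(tu^n))\le t\|e\|/n$. Again the inequality in (I) fails for every $A>0$. $\square$

## 5 Final remarks

The outer scheme of the proof of Theorem 3.1, which argues by contradiction and passes to a limiting direction, is that of [3]. The substance of the theorem is the boundedness of the difference quotients. In [3] this is derived by a second argument by contradiction, resting on two geometric lemmas. Lemma 2.1 there concerns iterated enlargements $C(a_1)(a_2)$ of the cone, and Lemma 2.2 projects onto the closure of the complement of an enlarged cone. Here the three lines (4) replace all of this. The use of pointedness to turn bounds from above and below into a norm bound has a single-valued precedent in [3, Proposition 3.3].

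The two restrictions correspond to two steps of the proof in [3]. That proof extracts a convergent subsequence of unit vectors, which requires compactness. It also uses the bound $\|y-y^0\|\le(L/\sigma)\|x-x^0\|$ of Lemma 2.2, which the second branch in Example 4.1 violates. Moreover, the function in that example has the same Dini derivatives at $(x^0,y^0)$ as $x\mapsto(|x|,0)$, which does have an i-minimizer there. So for that cone no condition on $F'(x^0,y^0;\cdot)$ alone characterizes i-minimizers of $C$-Lipschitz functions, and some change of derivative such as (3) is unavoidable.

These comparisons and corrections refer to the working paper [3]. The full texts of [4] and [5] were not available to us, and we claim no priority for the hypotheses of pointedness and compactness, which are customary in the subject.
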